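# When Does the Latent Dirichlet Allocation Prior Factor Uniquely?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a topic model, the matrix of term-document probabilities is the product of a topic matrix and a composition matrix. Under the symmetric Dirichlet priors of Latent Dirichlet Allocation (LDA), almost every realization of this product has a continuum of other factorizations. We ask whether its *distribution* has other factorizations. We consider all priors with the same number of topics under which the two matrices are independent and the topics are exchangeable. If both Dirichlet hyperparameters are below one, and the numbers of terms and documents reach explicit thresholds, then up to topic labels no other such prior induces the same distribution over the product. The range of posterior means of any bounded, label-invariant functional over these priors is then a single point, for every corpus. If either hyperparameter is at least one, uniqueness fails. With two topics and uniform priors, independence does not even shorten the robust range for the distance between the topics.

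## 1 Introduction

This paper concerns the prior of the Latent Dirichlet Allocation (LDA) model of Blei, Ng and Jordan (2003). The model describes $D$ documents, written in a vocabulary of $V$ terms, by a $V\times K$ matrix of topics $B$ and a $K\times D$ matrix of topic compositions $\Theta$. The columns of these matrices receive independent Dirichlet priors with scalar hyperparameters $\eta$ and $\alpha$, respectively.

The likelihood depends only on $P=B\Theta$. Ke, Montiel Olea and Nesbit (2024), henceforth KMN, show that $P$ generically fails to determine $(B,\Theta)$. Following Giacomini and Kitagawa (2021), they fix the distribution $\pi_P$ that LDA induces over $P$. They then report the range of posterior means over all priors that induce $\pi_P$.

The endpoints of this range come from priors that first draw $P$ and then select one of its factorizations. Such priors may make $B$ and $\Theta$ dependent. A researcher might doubt the Dirichlet form and still believe that the content of the topics is a priori unrelated to how the documents use them. KMN's example with $V=K=D=2$ suggests that this belief is of little help. It exhibits two priors, each with $B$ independent of $\Theta$, that share $\pi_P$ and give different answers. Does the same happen when there are more terms and documents than topics?

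The answer depends on the hyperparameters. Call a prior a *product prior* if $B$ is independent of $\Theta$ and the columns of $B$ are exchangeable. Our first result (Theorem 1) is that, if

$$(V-K+1)(1-\eta)\ge 1\quad\text{and}\quad (D-K+1)(1-\alpha)\ge 1, \tag{1}$$

then LDA is, up to labels, the only product prior with $K$ topics that induces $\pi_P$. The competing priors need not have densities, and the dependence across documents is unrestricted.

Our second result (Theorem 2) is a near converse. Uniqueness fails if $(V-1)(1-\eta)<1$, if $D(1-\alpha)<1$, or if $K=\min\{V,D\}$. Thus, for fixed $K,\alpha,\eta$ and all large $V$ and $D$, the prior factors uniquely if and only if $\alpha<1$ and $\eta<1$. For $\alpha,\eta\le1/2$, which includes the common software default $\alpha=\eta=1/K$, it factors uniquely if and only if $K<\min\{V,D\}$.

Our third result (Theorem 3) covers all hyperparameters. When $K<V$, uniqueness holds among the product priors whose topics are i.i.d.

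RELATED LITERATURE: Conditions for a single matrix to have a unique nonnegative factorization are given by Donoho and Stodden (2004) and Huang, Sidiropoulos and Swami (2014); Chen et al. (2021) study a minimum-volume version for topic models. These conditions require zeros in the factors, and so have probability zero under LDA. Ding, Ishwar and Saligrama (2015) show that Dirichlet topics have approximate anchor words when $V$ is large. Our statements are exact and hold in fixed dimensions.

Anandkumar et al. (2012) and Do et al. (2025) identify a nonrandom $B$ when the compositions are known to be i.i.d. Dirichlet. In our problem both factors are random and both laws are unknown. It is therefore closer to the decomposition theorems of Cramér (1936) and Kotlarski (1967), with matrix multiplication in place of addition. Products of Dirichlet matrices are studied by Chamayou and Letac (1994) and Le Jan and Lemaire (2003). We are not aware of earlier results on recovering both factor laws from the law of such a product.

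Section 2 sets up the problem and Section 3 states the theorems. Section 4 gives the consequences for robust Bayesian analysis, Section 5 contains examples, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Statistical Model

Fix $2\le K\le\min\{V,D\}$ and $\alpha,\eta>0$. Write $[n]=\{1,\dots,n\}$. The parameters $B=(\beta_1,\dots,\beta_K)$ and $\Theta=(\theta_1,\dots,\theta_D)$ are column stochastic. A corpus $C$ in which term $v$ occurs $n_{vd}$ times in document $d$ has likelihood $\prod_{v,d}(B\Theta)_{vd}^{n_{vd}}$.

Let $\mu$ be the law of $B$ with i.i.d. Dirichlet($\eta$) columns, and $\nu$ the law of $\Theta$ with i.i.d. Dirichlet($\alpha$) columns. The LDA prior is $\mu\otimes\nu$. For finite measures $\rho,\rho'$ on conformable matrices, let $\rho*\rho'$ be the image of $\rho\otimes\rho'$ under multiplication. Then $\pi_P=\mu*\nu$.

A measure on $B$ is *symmetric* if it is invariant under column permutations. A measure on $\Theta$ is *symmetric* if it is invariant under row permutations. The product priors in KMN's class are

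$$\Pi^{\perp}=\{\mu'\otimes\nu' : \mu'\text{ is symmetric and }\mu'*\nu'=\pi_P\}.$$

Relabeling the topics uniformly at random turns such a prior into $\mu'\otimes\bar\nu'$, where $\bar\nu'$ is the average of $\nu'$ over row permutations. It changes neither $P$ nor any functional that is invariant to topic permutations.

**Definition 1.** The LDA prior *factors uniquely* if every $\mu'\otimes\nu'\in\Pi^\perp$ has $\mu'=\mu$ and $\bar\nu'=\nu$.

Without exchangeability, the labels themselves can hide dependence between $B$ and $\Theta$. Appendix A.4 shows that uniqueness would then always fail for $K\ge3$.

## 3 Identification of the Prior

**Theorem 1.** *If (1) holds, the LDA prior factors uniquely.*

*Proof.* See Appendix A.1. ∎

The logic is as follows. The column space of $P$ is that of $B$, and the row space of $P$ is that of $\Theta$. We can therefore condition on these spaces under any prior in $\Pi^\perp$, and the two factors remain independent.

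We condition on $m=V-K+1$ terms having nearly identical rows in $P$. A Dirichlet coordinate has density of order $b^{\eta-1}$ near zero, and the $m$-th power of this density is not integrable when $m(1-\eta)\ge1$. Among nonzero rows, the coincidence is then best explained by the terms being absent from all topics but one. In the limit they become anchor words. In the same way, $D-K+1$ nearly identical documents become single-topic documents.

Under LDA, these terms have positive probability in these documents with chance exactly $1/K$. A product prior can match this value only if it, too, assigns the terms to one topic and the documents to one topic. The moments of any competing prior are a linear transformation of those of LDA. The anchor words force this transformation to be upper triangular, and the single-topic documents force it to be lower triangular. The adding-up constraints then make it the identity.

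The use of limits of rare events resembles identification at infinity (Chamberlain, 1986). No anchor word is assumed to exist.

**Theorem 2.** *The LDA prior does not factor uniquely if any of the following holds:*

*(a) $D(1-\alpha)<1$;*

*(b) $(V-1)(1-\eta)<1$;*

*(c) $K=\min\{V,D\}$.*

*In cases (a) and (b), some prior in $\Pi^\perp$ gives the Herfindahl index $H=\sum_k\theta_{k1}^2$ a different prior mean than LDA does.*

*Proof.* See Appendix A.2. ∎

In cases (a) and (b), multiplying one factor by a suitable random stochastic matrix raises its density by at most a constant multiple. This allows us to remove a small amount of mixing from that factor and transfer it to the other.

The two theorems decide every case except some with $1/(V-1)\le1-\eta<1/(V-K+1)$ or $1/D\le1-\alpha<1/(D-K+1)$. We do not locate the boundary inside these windows.

The next result shows that, when $K<V$, any alternative factorization must have dependent topics.

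**Theorem 3.** *Let $K<V$, with $\alpha,\eta>0$ arbitrary. If $\mu'\otimes\nu'\in\Pi^\perp$ and the columns of $B$ are i.i.d. under $\mu'$, then $\mu'=\mu$ and $\bar\nu'=\nu$.*

*Proof.* See Appendix A.3. ∎

The law of a topic is recovered through Aleksandrov's projection theorem. This device comes from stochastic geometry, where it recovers a Poisson hyperplane process from its intersections; see Matheron (1975), Goodey and Howard (1990), and Hug, Thäle and Weil (2014).

## 4 Prior-Robust Bayesian Analysis

**Corollary 1.** *Let $\lambda(B,\Theta)$ be bounded, measurable, and invariant to topic permutations. If (1) holds, then for every corpus $C$,*

$$\inf_{\pi\in\Pi^\perp}\mathbb E_\pi[\lambda\mid C]=\mathbb E_{\mu\otimes\nu}[\lambda\mid C]=\sup_{\pi\in\Pi^\perp}\mathbb E_\pi[\lambda\mid C].$$

*If (a) or (b) of Theorem 2 holds, there is a $\delta>0$ such that, for any document lengths, the range for $H$ over $\Pi^\perp$ has length at least $\delta$ for some corpus.*

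*Proof.* Under (1), all priors in $\Pi^\perp$ give $(\lambda,P)$ the same law, and the likelihood depends only on $P$. For the second claim, all priors in $\Pi^\perp$ give $C$ the same law. The difference between two posterior means therefore averages to the difference between the prior means, which does not depend on the document lengths. ∎

By contrast, KMN's unrestricted range for $H$ always has positive length. Let $R_t=(1-t)I+t\mathbf 1\mathbf 1^\top/K$. For almost every draw and small $t>0$, the pair $(BR_t^{-1},R_t\Theta)$ is another factorization of $P$, and it has a smaller $H$. Under (1), therefore, all of this sensitivity comes from priors that violate independence or exchangeability.

## 5 Illustrative Examples

### 5.1 Two Topics

Let $K=2$, $\alpha=\eta=1$, and $\lambda=\|\beta_1-\beta_2\|_1$. The columns of $P$ lie on a line. A factorization is a segment of this line that contains the columns and lies in the simplex. KMN's range has as its endpoints the posterior mean lengths of the shortest and the longest such segment. For every $V$, $D$ and corpus, both endpoints are attained in $\Pi^\perp$.

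*1. The lower endpoint.* The shares $\theta_{1d}$ are i.i.d. uniform. Let $a$ and $b$ be their minimum and maximum, and put

$$\theta'_{1d}=\frac{\theta_{1d}-a}{b-a},\qquad \beta_1'=b\beta_1+(1-b)\beta_2,\qquad \beta_2'=a\beta_1+(1-a)\beta_2 .$$

This is the shortest segment. A rescaled uniform sample is independent of its extremes, so $\Theta'$ is independent of $B'$. The columns of $B'$ are exchangeable because $(a,b)$ and $(1-b,1-a)$ have the same law.

*2. The upper endpoint.* Let the columns of $B'$ be the two points at which the line leaves the simplex, in random order. Then $B=B'R$, where $R$ records the relative positions $(r_1,r_2)\in[0,1]^2$ of the topics on this chord. The Blaschke–Petkantschin formula (Schneider and Weil, 2008) writes Lebesgue measure on pairs of points in $\mathbb R^{V-1}$ as a measure on lines, times Lebesgue measure on pairs of points of the line weighted by their distance to the power $V-2$. Hence $(r_1,r_2)$ has density proportional to $|r_1-r_2|^{V-2}$, whatever the chord. It follows that $\Theta'=R\Theta$ is independent of $B'$.

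With uniform priors, then, independence leaves both endpoints unchanged. With $\alpha=\eta=0.9$ and $V,D\ge11$, it reduces the range to a point.

### 5.2 The FOMC Application

KMN analyze transcripts of the Federal Open Market Committee with $K=40$, $V=200$, $D=148$ and $\eta=0.025$. In these dimensions the prior factors uniquely for $\alpha\le0.990$, and does not for $\alpha\ge0.994$. Their choice $\alpha=1.25$ is in the second regime. By Theorem 3, every alternative product prior in their class has dependent topics. With $\alpha=1/K$ there would be no alternative, up to labels.

## 6 Conclusion

Almost every term-document matrix drawn from the LDA prior has many nonnegative factorizations. Under condition (1), its law nevertheless has only one factorization into independent $K$-topic factors with exchangeable topics, up to labels. When either hyperparameter is at least one, it has others.

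Like KMN, we hold $\pi_P$ exactly fixed. Our proof uses rare events, and it gives no quantitative bound on the effect of perturbing $\pi_P$.

## A Appendix

### A.1 Proof of Theorem 1

Let $\mu'\otimes\nu'\in\Pi^\perp$. Replacing $\nu'$ by $\bar\nu'$, we assume that both factors are symmetric.

**Reweighting.** Let $X$ be the $K\times K$ matrix whose first row is the sum of the first $V-K+1$ rows of $B$, and whose other rows are the remaining rows of $B$. Let $Y$ consist of the last $K$ columns of $\Theta$. Put

$$x=|\det X|,\qquad y=|\det Y|.$$

Both matrices are column stochastic. By Hadamard's inequality, $x\le1$, with equality exactly when $X$ is a permutation matrix. The same holds for $y$.

The matrix $XY$ is a function of $P$, and $xy>0$ almost surely under LDA. Under both priors, therefore, $x,y>0$, $\operatorname{col}B=\operatorname{col}P$ and $\operatorname{row}\Theta=\operatorname{row}P$ almost surely. Let $u$ and $w$ be bounded nonnegative measurable functions of $\operatorname{col}B$ and $\operatorname{row}\Theta$, and let $s\ge0$. Then

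$$(ux^s\mu)*(wy^s\nu)=(ux^s\mu')*(wy^s\nu'), \tag{2}$$

because each side is $\pi_P$ weighted by the same function of $P$. All four measures in (2) are symmetric.

**Moments.** Let $\mathcal P_n$ be the set of partitions of $[n]$ into at most $K$ blocks. For $j\in[K]^n$, write $j\in\tau$ if the level sets of $j$ are the blocks of $\tau$. These $j$ form one orbit under permutations of $[K]$. For symmetric finite measures $\rho$ on $B$ and $\rho'$ on $\Theta$, define

$$\mathsf M(\rho)_{i,\tau}=\int\prod_{l=1}^n\beta_{i_lj_l}\,d\rho\quad(\text{any }j\in\tau),\qquad 
\mathsf N(\rho')_{\tau,d}=\sum_{j\in\tau}\int\prod_{l=1}^n\theta_{j_ld_l}\,d\rho',$$

for $i\in[V]^n$ and $d\in[D]^n$. The entries of $\mathsf M(\rho)\mathsf N(\rho')$ are the moments of order $n$ of $\rho*\rho'$. As $n$ varies, $\mathsf M(\rho)$ determines $\rho$ and $\mathsf N(\rho')$ determines $\rho'$, since the supports are compact.

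Define $\mathsf M^X$ and $\mathsf N^Y$ in the same way, with $X$ and $Y$ in place of $B$ and $\Theta$. The rows of $\mathsf M^X$ are fixed sums of rows of $\mathsf M$. The columns of $\mathsf N^Y$ are columns of $\mathsf N$.

**Lemma 1.** *Let $\rho$ be a symmetric finite measure on $B$ whose support contains a point with $x=1$. For all but countably many $t>0$, the following holds for every $n$ and $\mathcal I\subseteq[K]^n$. The rows of $\mathsf M^X(x^t\rho)$ indexed by $\mathcal I$ have rank at least the number of partitions represented in $\mathcal I$. The analogous statement holds for the columns of $\mathsf N^Y$.*

*Proof.* As $t\to\infty$, the normalized measure $x^t\rho$ concentrates on $\{x=1\}$. By symmetry, we may average the integrand of $\mathsf M^X_{i,\tau}$ over $j\in\tau$. At every permutation matrix, this average equals $1\{i\in\tau\}$ divided by the size of the orbit. Hence a minor of the required order is nonzero for large $t$. This minor is real analytic in $t>0$, so it has countably many zeros. There are countably many pairs $(n,\mathcal I)$. The argument for $\mathsf N^Y$ is the same. ∎

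**Lemma 2.** *Assume (1), and let $s=\max\{V,D\}$. There are weights $u_\varepsilon,w_\varepsilon$ as in (2) such that, along a sequence $\varepsilon\to0$, the measures $u_\varepsilon x^s\mu$ and $w_\varepsilon y^s\nu$ converge weakly to finite measures $\mu_0$ and $\nu_0$ with the following properties.*

*(i) The first row of $X$ has at most one nonzero entry, $\mu_0$-almost everywhere. The same holds for the first column of $Y$, $\nu_0$-almost everywhere.*

*(ii) The support of $\mu_0$ contains a point with $x=1$. The support of $\nu_0$ contains a point with $y=1$.*

*Proof.* We treat both factors at once. Let $(r,a,z)$ stand for $(V,\eta,x)$ or for $(D,\alpha,y)$. Put $m=r-K+1$, so that $m(1-a)\ge1$, $a<1$ and $m\ge2$.

*Three estimates.* Let $\xi_1,\dots,\xi_m$ be i.i.d. with the Gamma density $g(b)\propto b^{a-1}e^{-b}$. Put $\operatorname{osc}\xi=\max_v|\xi_v-\xi_m|$ and $q(\varepsilon)=\mathbb P(\operatorname{osc}\xi\le\varepsilon)$. For $A\ge1$ and $\varepsilon\to0$,

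$$q(A\varepsilon)\le A^{ma}q(\varepsilon),\qquad 
\mathbb E[\xi_m^m;\operatorname{osc}\xi\le\varepsilon]=O(\varepsilon^{m-1}),\qquad 
\varepsilon^{m-1}=o(q(\varepsilon)). \tag{3}$$

The first estimate holds because the density of $\xi_v/A$ is at most $A^ag$. For the second, the event $\xi_m<2\varepsilon$ contributes at most $(2\varepsilon)^m$. Given $\xi_m\ge2\varepsilon$, each other coordinate is within $\varepsilon$ of $\xi_m$ with probability $O(\varepsilon\xi_m^{a-1})$, and $\mathbb E\,\xi_m^{m+(a-1)(m-1)}<\infty$. For the third, Fatou's lemma gives

$$\liminf_{\varepsilon\to0} q(\varepsilon)/\varepsilon^{m-1}\ge2^{m-1}\int_0^\infty g(b)^m\,db=\infty .$$

*The weights.* Let $G$ be an $r\times K$ matrix of i.i.d. Gamma($a$) variables, with rows $g_1,\dots,g_r$. Let $G_0$ consist of rows $m,\dots,r$. We obtain $B$ by normalizing the columns of $G$, or $\Theta^\top$ by normalizing its rows. In either case the normalizing sums are independent of the normalized matrix.

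Let $\mathcal D$ be the event that all these sums lie in $(1,2)$. Let $\mathcal A_\varepsilon$ be the event that $G_0$ is invertible and

$$\|(g_v-g_m)G_0^{-1}\|_\infty\le\varepsilon\quad\text{for all }v<m.$$

This event depends only on $\operatorname{col}G$. Put $n_\varepsilon=\varepsilon^{m-1}q(\varepsilon)^{K-1}$. Take as the weight the conditional probability of $\mathcal A_\varepsilon\cap\mathcal D$ given the normalized matrix, divided by $n_\varepsilon$.

In the first case $\operatorname{col}G=\operatorname{col}B$. In the second, $\operatorname{col}G$ is the image of $\operatorname{row}\Theta$ under the independent diagonal matrix of row sums. The weight is thus a function of $\operatorname{col}B$ or of $\operatorname{row}\Theta$, as required. The weighted measure is the image of $z^s1_{\mathcal A_\varepsilon\cap\mathcal D}\,\mathbb P/n_\varepsilon$.

*Bounded mass.* Let $\xi^k$ denote the first $m$ entries of column $k$ of $G$. These vectors are independent. On $\mathcal A_\varepsilon\cap\mathcal D$, all entries of $G$ are below $2$, so $\operatorname{osc}\xi^k\le2K\varepsilon$ for every $k$.

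On $\mathcal D$ we also have $z\le\sum_k\sum_{v\le m}G_{vk}$. For $x$, expand the determinant along the first row, whose cofactors are at most one in absolute value. For $y$, the right side exceeds one. Since $z^s\le z^m$, (3) gives

$$\mathbb E[z^s;\mathcal A_\varepsilon\cap\mathcal D]=O\big(\varepsilon^{m-1}q(2K\varepsilon)^{K-1}\big)=O(n_\varepsilon).$$

A weakly convergent subsequence therefore exists.

*Property (i).* Fix $\delta>0$. Suppose that $\mathcal A_\varepsilon\cap\mathcal D$ occurs and that the row or column in question has two entries above $\delta$. For small $\varepsilon$, two of the numbers $\xi^k_m$ then exceed $\delta/(2m)$. By (3) and Markov's inequality, this has probability $O(\varepsilon^{2(m-1)}q(\varepsilon)^{K-2})=o(n_\varepsilon)$. The set on which two entries exceed $\delta$ is open, so its mass in the limit is zero.

*Property (ii).* Let $G^*$ have its first $m$ rows equal to a common multiple of $e_1^\top$, and its other rows equal to multiples of $e_2^\top,\dots,e_K^\top$. Choose the multiples so that all normalizing sums equal $3/2$. Then $z=1$ at $G^*$.

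Given $\delta>0$, take a small box around $G^*$ on which $\mathcal D$ holds, $z\ge1-\delta$, and $G_0^{-1}$ is bounded. There is a $c>0$ such that, on this box, $\max_k\operatorname{osc}\xi^k\le c\varepsilon$ implies $\mathcal A_\varepsilon$. The requirements of being in the box and having these small oscillations split over independent parts of $G$:

- The last $K-1$ rows meet them with a fixed positive probability.
- The vector $\xi^1$ meets them with probability at least a constant times $\varepsilon^{m-1}$.
- Each $\xi^k$ with $k\ge2$ meets them with probability at least $q(c\varepsilon)-O(\varepsilon^{m-1})$. By (3), this is at least a constant times $q(\varepsilon)$.

The product is at least a constant times $n_\varepsilon$. Hence the closed set $\{z\ge1-\delta\}$ has positive mass in the limit, for every $\delta\in(0,1)$. Compactness gives (ii). ∎

*Proof of Theorem 1.* There are four steps.

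STEP 1: *Passing to the limit.* By (2), the measures $u_\varepsilon x^s\mu'$ and $w_\varepsilon y^s\nu'$ also have bounded mass. Along a further subsequence, they converge to measures $\mu_0'$ and $\nu_0'$. For $t>0$ define

$$\mu_1=x^{s+t}\mu,\qquad\mu_2=x^t\mu_0,\qquad\nu_1=y^{s+t}\nu,\qquad\nu_2=y^t\nu_0,$$

and define the primed measures likewise. All eight are symmetric. Take limits in (2), and then weight by $(xy)^t$. This gives

$$\mu_a*\nu_b=\mu_a'*\nu_b',\qquad a,b\in\{1,2\}. \tag{4}$$

By Lemma 2(ii) and the full support of $\mu$ and $\nu$, we can fix $t$ so that the conclusion of Lemma 1 holds for all four unprimed measures.

STEP 2: *The competing limits also satisfy (i).* Normalize $\mu_2\otimes\nu_2$ and $\mu_2'\otimes\nu_2'$, which have the same positive mass. Let $S$ be the support of the first row of $X$, and $S'$ the support of the first column of $Y$. Both are nonempty, because $x,y>0$ almost everywhere. Moreover, $(XY)_{11}>0$ exactly when $S\cap S'\ne\emptyset$.

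Under $\mu_2\otimes\nu_2$, the two sets are independent uniform singletons, so they intersect with probability $1/K$. By (4), the same probability holds under $\mu_2'\otimes\nu_2'$. Under that measure, given their sizes, the sets are independent and uniform. They therefore intersect with conditional probability at least $\max\{|S|,|S'|\}/K$. It follows that $|S|=|S'|=1$ almost surely.

STEP 3: *The moments differ by a diagonal matrix.* Fix $n$. By Lemma 1, $\mathsf M(\mu_1)$ and $\mathsf N(\nu_1)$ have rank $|\mathcal P_n|$. By (4), their product equals $\mathsf M(\mu_1')\mathsf N(\nu_1')$. These are two rank factorizations of one matrix. Hence there is an invertible $T$ with

$$\mathsf M(\mu_1)=\mathsf M(\mu_1')T,\qquad \mathsf N(\nu_1')=T\,\mathsf N(\nu_1). \tag{5}$$

Use (4) with $(a,b)=(2,1)$ and $(1,2)$, and cancel the factors of full rank. This yields

$$\mathsf M^X(\mu_2)=\mathsf M^X(\mu_2')T,\qquad \mathsf N^Y(\nu_2')=T\,\mathsf N^Y(\nu_2). \tag{6}$$

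Fix $l\ne l'$ in $[n]$. Let $F\subseteq\mathbb R^{\mathcal P_n}$ consist of the vectors supported on partitions that put $l$ and $l'$ in one block. Let $\mathcal I=\{i\in[K]^n:i_l=i_{l'}=1\}$. The partitions represented in $\mathcal I$ are exactly those that join $l$ and $l'$.

By Lemma 2(i) and Step 2, $X_{1k}X_{1k'}=0$ for $k\ne k'$ under both $\mu_2$ and $\mu_2'$. Thus the rows of $\mathsf M^X(\mu_2)$ and $\mathsf M^X(\mu_2')$ indexed by $\mathcal I$ lie in $F$. By Lemma 1, those of $\mathsf M^X(\mu_2)$ span $F$. The first identity in (6) gives $F\subseteq FT$, and so $FT=F$ by dimension. In other words, $T_{\sigma\tau}=0$ if $\sigma$ joins $l$ and $l'$ and $\tau$ does not.

Likewise, the columns of $\mathsf N^Y(\nu_2)$ indexed by $\mathcal I$ span $F$, and those of $\mathsf N^Y(\nu_2')$ lie in $F$. The second identity in (6) gives $TF\subseteq F$. In other words, $T_{\sigma\tau}=0$ if $\tau$ joins $l$ and $l'$ and $\sigma$ does not.

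Distinct partitions disagree on some pair $l,l'$. Hence $T$ is diagonal. Write $T_\tau$ for its diagonal entries.

STEP 4: *The diagonal entries equal one.* Let $\tau\in\mathcal P_n$, and let $\tau^+$ range over the elements of $\mathcal P_{n+1}$ that restrict to $\tau$. The columns of $\Theta$ sum to one, so for any symmetric measure

$$\mathsf N_{\tau,d}=\sum_{\tau^+}\mathsf N_{\tau^+,(d,d')}\qquad(d\in[D]^n,\ d'\in[D]).$$

Apply this to $\nu_1$ and to $\nu_1'$, and use (5). We obtain

$$\sum_{\tau^+}(T_{\tau^+}-T_\tau)\,\mathsf N(\nu_1)_{\tau^+,\cdot}=0 .$$

These rows are linearly independent, so $T_{\tau^+}=T_\tau$. Since $\mathcal P_1$ has one element, all diagonal entries, for all $n$, equal one constant $c$.

By (5), $\nu_1'=c\nu_1$. Dividing by $y^{s+t}>0$ gives $\nu'=c\nu$, so $c=1$ and $\nu'=\nu$. Then (5) gives $\mu_1'=\mu_1$, and hence $\mu'=\mu$. ∎

### A.2 Proof of Theorem 2

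*Proof.* We begin with (c). The law $\pi_P$ is invariant under permutations of rows and of columns. If $D=K$, take $\mu'=\pi_P$ and $\nu'=\delta_I$. If $V=K$, take $\mu'$ uniform on the permutation matrices and $\nu'=\pi_P$.

For (a) and (b) there are four steps.

STEP 1: *A mixing matrix.* The LDA prior mean of $H$ is $h=(\alpha+1)/(K\alpha+1)>1/K$. Choose $c\in(0,1)$ so small that the columns of $\bar R=cI+(1-c)\mathbf 1\mathbf 1^\top/K$ have squared norm below $h$.

Let $Q$ have independent columns $q_1,\dots,q_K$. Each is uniform on a small ball in the hyperplane $\{\mathbf 1^\top q=1\}$, centered at the corresponding column of $\bar R^{-1}$. The balls have a common radius. If it is small enough, $R=Q^{-1}$ is column stochastic, its entries are bounded away from zero, and its columns have squared norm at most some $h_0<h$. By convexity, $\|R\theta\|_2^2\le h_0$ for every probability vector $\theta$.

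Let $\kappa$ be the law of $R$. It is invariant under conjugation by permutation matrices, so convolution with $\kappa$ preserves symmetry.

STEP 2: *Under (a), $\kappa*\nu\le A\nu$ for a constant $A$.* Let $f$ be the Dirichlet($\alpha$) density, extended by zero to the hyperplane. The density of $\kappa*\nu$ at $(z_1,\dots,z_D)$ is

$$\mathbb E\Big[|\det Q|^D\prod_df(Qz_d)\Big].$$

Every probability vector $z$ has a coordinate of at least $1/K$. Thus $Qz$ has a density that is bounded uniformly in $z$. By Hölder's inequality, the display is at most a constant times $\int f^D$, which is finite under (a). Finally, $\kappa*\nu$ is supported on a compact set of strictly positive matrices, where the density of $\nu$ is bounded below.

STEP 3: *Under (b), $\mu*\kappa\le A\mu$ for a constant $A$.* Consider a positive column-stochastic matrix with rows $s_vz_v^\top$, where each $z_v$ is a probability vector. The density of $\mu*\kappa$ at this matrix is at most a constant times

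$$\prod_vs_v^{K(\eta-1)}\;\prod_k\mathbb E\Big[\prod_v(z_v^\top q_k)^{\eta-1}1\{z_v^\top q_k>0\}\Big]. \tag{7}$$

The expectations are bounded if $\eta\ge1$. Suppose that $\eta<1$. Uniformly over probability vectors $z$, we have $\mathbb P(0<z^\top q_k<b)=O(b)$. Indeed, if $z$ is close to $\mathbf 1/K$ then $z^\top q_k\ge1/(2K)$, and otherwise $z^\top q_k$ has a uniformly bounded density.

Since $\sum_vs_vz_v^\top q_k=1$ and $\sum_vs_v=K$, some $v$ has $z_v^\top q_k\ge1/K$. Sum over the choice of this $v$, and apply Hölder's inequality to the other $V-1$ factors. The expectations in (7) are then uniformly bounded, because $(V-1)(1-\eta)<1$.

The entries of $R$ are bounded away from zero, so the entries of the $z_v$ are too, almost everywhere under $\mu*\kappa$. On that set, $\prod_vs_v^{K(\eta-1)}$ is at most a constant times the density of $\mu$.

STEP 4: *Transferring the mixing.* Put $t=1/(3A)$ and $\omega=(\delta_I+t\kappa)/(1+t)$. Under (a), define

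$$\nu'=(1+t)\sum_{j\ge0}(-t)^j\,\kappa^{*j}*\nu,\qquad \mu'=\mu*\omega .$$

Since $\kappa^{*j}*\nu\le A^j\nu$, the series converges and $\nu'\ge\nu/2$. Its mass is one, and $\omega*\nu'=\nu$. Hence $\mu'*\nu'=\pi_P$, and $\mu'\otimes\nu'\in\Pi^\perp$. If $h'$ is the mean of $H$ under $\nu'$, then $(1+t)h\le h'+th_0$. Thus $h'>h$.

Under (b), take $\mu'=(1+t)\sum_{j\ge0}(-t)^j\mu*\kappa^{*j}$ and $\nu'=\omega*\nu$. The same argument shows that this prior is in $\Pi^\perp$. Now $(1+t)h'\le h+th_0$, so $h'<h$.

As $H$ is invariant to topic permutations, $\bar\nu'\ne\nu$ in both cases. ∎

### A.3 Proof of Theorem 3

For a law $\phi$ on the simplex, let $Z_\phi\subset\mathbb R^V$ be the compact convex set with support function $u\mapsto\frac12\mathbb E_\phi|u^\top\beta|$. We use two published results.

- Vitale (1991): If $B$ has i.i.d. columns with law $\phi$, and $U$ is a $V\times K$ matrix with orthonormal columns, then $\mathbb E|\det U^\top B|=K!\operatorname{vol}_K(U^\top Z_\phi)$.
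- Aleksandrov's projection theorem (Gardner, 2006, Theorem 3.3.6): If $1\le K<V$, two origin-symmetric convex bodies in $\mathbb R^V$ coincide whenever their projections on every $K$-dimensional subspace have equal volume.

*Proof.* Let $\phi$ and $\phi'$ be the laws of a topic under $\mu$ and $\mu'$. As before, take $\nu'$ symmetric. The quantity $|\det U^\top BY|=|\det U^\top B|\,y$ is a function of $P$. Taking expectations under both priors gives

$$\operatorname{vol}_K(U^\top Z_\phi)\,\mathbb E_\nu y=\operatorname{vol}_K(U^\top Z_{\phi'})\,\mathbb E_{\nu'}y .$$

The left side is positive for every $U$, so $Z_{\phi'}$ has nonempty interior. By Aleksandrov's theorem, $Z_{\phi'}$ is a dilate of $Z_\phi$. Both support functions equal $1/2$ at $\mathbf 1$, so the two sets are equal.

Evaluating the support functions at $u-b\mathbf 1$ shows that $\mathbb E|u^\top\beta-b|$ is the same under $\phi$ and $\phi'$, for all $u$ and $b$. The right derivative in $b$ is $2\,\mathbb P(u^\top\beta\le b)-1$. The Cramér–Wold theorem now gives $\phi'=\phi$, so $\mu'=\mu$.

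Neither (2) nor Lemma 1 uses condition (1). Choose $t$ so that $\mathsf M(x^t\mu)$ has full column rank for every $n$. By (2),

$$\mathsf M(x^t\mu)\,\mathsf N(y^t\nu)=\mathsf M(x^t\mu)\,\mathsf N(y^t\nu').$$

Hence $y^t\nu'=y^t\nu$, and so $\nu'=\nu$. ∎

### A.4 The Role of Exchangeability

Let $K\ge3$ and $J=2\,\mathbf 1\mathbf 1^\top/K-I$. The columns of $J$ sum to one, $J^2=I$, and $J$ commutes with every permutation matrix $W$. It is not itself a permutation matrix. The matrices $W$ and $JW$ therefore form a group of order $2\cdot K!$. Define characters of this group by

$$\chi_1(W)=\chi_2(W)=\det W,\qquad\chi_1(J)=1,\qquad\chi_2(J)=-1 .$$

Choose rank-$K$ matrices $B_0$ and $\Theta_0$ so close to the matrices with constant entries that their orbits are strictly positive. The group acts freely on these orbits. Take uniform measures on small balls around $B_0$ and $\Theta_0$, and sum their translates with weights $\chi_1$ and $\chi_2$. This gives nonzero signed measures $\gamma_1$ and $\gamma_2$ of total mass zero. For every group element $g$, they satisfy

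$$\gamma_1*\delta_g=\chi_1(g)\gamma_1,\qquad \delta_g*\gamma_2=\chi_2(g)\gamma_2 .$$

Insert $\delta_g*\delta_{g^{-1}}$ between the factors of a convolution. With $g$ a transposition, this shows that $\gamma_1*\nu=\mu*\gamma_2=0$. With $g=J$, it shows that $\gamma_1*\gamma_2=0$.

For small $t>0$, therefore, $(\mu+t\gamma_1)\otimes(\nu+t\gamma_2)$ is a prior with independent factors that induces $\pi_P$. Its random relabeling is $\mu\otimes\nu+t^2\gamma_1\otimes\gamma_2$, which differs from the LDA prior. Exchangeability thus cannot be dropped from Theorem 1 when $K\ge3$.
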